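# Small Gradients for Convex Finite Sums in General Norms via Shrinking Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Giannakis showed that regularized SARAH finds $\mathbb E\|\nabla f(x)\|_2^2\le\epsilon$ for an average of $n$ smooth convex functions with ${\cal O}((n+\epsilon^{-1/2})\ln\frac1\epsilon)$ component gradients. This work determines the complexity of that task in every $\ell_p$ and Schatten-$p$ norm, $1<p<\infty$, and for every Hölder exponent $\nu\in(0,1]$ of the component gradients. Let $L$ be the Hölder constant, $R$ the distance to a solution, $\kappa=LR^\nu/\sqrt\epsilon$, and $q=\max\{2,p\}$. We give a method with expected complexity
$${\cal O}\Big(n\ln\ln(n+2)+(n^\nu\kappa)^{\frac{q}{q\nu+\nu+1}}\Big).$$
A lower bound for all randomized algorithms matches it, apart from the double logarithm in the first term. The method replaces the regularizer by a sequence of shrinking balls, and selects its step size through a certificate computed from gradients alone. A variant that knows none of $L$, $\nu$ and $R$ retains the optimal second term.

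## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i\in[n]}f_i(x)\tag{1}$$
with convex losses $f_i$. The aim is to find a point with a small gradient using few evaluations of the $\nabla f_i$.

Li and Giannakis (2019, Theorem 1) treat losses with $L$-Lipschitz gradients in the Euclidean norm. They add a quadratic to $f$ and apply SARAH, which gives $\mathbb E\|\nabla f(x)\|_2^2\le\epsilon$ with complexity
$${\cal O}\bigg(\Big(n+\frac{L\|x_0-x^*\|_2}{\sqrt\epsilon}\Big)\ln\frac{\|\nabla f(x_0)\|_2^2}{\epsilon}\bigg).\tag{2}$$
Accelerated solvers improve (2) (Allen-Zhu, 2018b; Zhou et al., 2022), but keep both hypotheses. Each hypothesis is restrictive. Euclidean constants can exceed those of a better suited norm by a power of $d$, and losses such as $|\langle a_i,x\rangle-b_i|^{3/2}$ have no Lipschitz gradient.

Regularization depends on these hypotheses. It needs a very accurate solution of the surrogate problem, which is cheap when the surrogate is both smooth and strongly convex. For Hölder gradients, or in $\ell_p$ with $p>2$, linear convergence is lost and high accuracy has a polynomial cost.

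This leads to the question studied here: *How many component gradients are needed to make the gradient small in a general norm and at a general level of smoothness, and can this number be attained without tuning?* Our contributions are as follows.

- We extend (2) to general norms and all Hölder exponents, with no logarithmic factor on the leading term (Theorem 1). For smooth losses in $\ell_p$ with $p\ge2$, that term is $(nLR/\sqrt\epsilon)^{p/(p+2)}$.
- We show that the leading term is optimal in $n$, $L$, $R$ and $\epsilon$ in every $\ell_p$ and Schatten-$p$ norm with $1<p<\infty$ (Theorem 2). No restriction is placed on the algorithm or its queries.
- We attain the same leading term without knowing $L$, $\nu$ or $R$, and without function values (Theorem 3).

**Notation.** $\|\cdot\|$ is a norm on $\mathbb R^d$ and $\|\cdot\|_*$ is its dual. $B(x,r)$ is the closed ball of $\|\cdot\|$, and ${\cal B}=B(0,1)$. We write $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$, $q'=q/(q-1)$, $\tau=\sqrt\epsilon$ and $G=\|\nabla f(x_0)\|_*$. Constants in ${\cal O}$ depend only on $\nu$, and also on $p$ when a bound is specialized to a $p$-norm.

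## 2 Preliminaries

This section fixes the setting and reviews the closest results.

### 2.1 Assumptions and Definitions

**Assumption 1.** For some $L>0$ and $\nu\in(0,1]$, each $f_i$ satisfies $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|^\nu$ for all $x,y$.

**Assumption 2.** Every $f_i$ is convex.

**Assumption 3.** A differentiable function $\psi$ is available with $0\le\psi\le1$ on ${\cal B}$ and, for some $q\ge2$ and $K\ge1$,
$$D_\psi(x,y)\ge\frac1q\Big(\frac{\|x-y\|}{K}\Big)^q,\qquad\forall x,y\in{\cal B}.$$

**Assumption 4.** The number $R>0$ satisfies at least one of the following: (a) $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$; (b) $f(x_0)-\inf f\le\tau R$.

Assumption 3 concerns only the norm, and every norm satisfies it for some $K$. For the $\ell_p$ and Schatten-$p$ norms, take $q=\max\{2,p\}$ and $\psi=\|\cdot\|^q/q$. Then $K=(p-1)^{-1/2}$ works for $1<p\le2$, and $K=2$ works for $2<p<\infty$ (Ball et al., 1994). For $\ell_1$ with $d\ge3$, the function $\psi$ belonging to $p=1+1/\ln d$ gives $q=2$ and $K=e\sqrt{\ln d}$.

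The setting of (2) is the case $p=2$, $\nu=1$, with Assumption 4(a). Our bounds are stated through
$$\kappa:=\frac{LR^\nu}{\tau},\qquad \beta:=\nu+\frac{1+\nu}{q}\in(\nu,2],\qquad {\cal N}:=\big(n^\nu K^{1+\nu}\kappa\big)^{1/\beta}.$$

**Definition 1.** One call of the incremental first-order oracle (IFO) evaluates $\nabla f_i(x)$ for a chosen pair $(i,x)$. Complexity is the number of such calls.

### 2.2 Recap of Earlier Results

**Small gradients for finite sums.** The best published bounds we know are Euclidean, with $\nu=1$. Regularized Katyusha has complexity ${\cal O}((n+\sqrt{n\kappa})\ln\kappa)$; see Allen-Zhu (2018b) and Table 1 of Zhou et al. (2022). The latter work obtains ${\cal O}((n\ln\kappa+\sqrt{n\kappa})\ln\kappa)$ without knowing $R$. The corresponding lower bound $\Omega(n+\sqrt{n\kappa})$ goes back to Woodworth and Srebro (2016).

**Small gradients for one function.** The regularization approach is due to Nesterov (2012). Lan et al. (2023) made it optimal and parameter-free in the Euclidean case by accumulating regularizers. For smooth functions in $\ell_p$, Diakonikolas and Guzmán (2024) obtained nearly optimal rates when $1<p\le2$, and Kim et al. (2023) removed the logarithm. For $p>2$, the upper bound of Diakonikolas and Guzmán has exponent $\frac{2(p-1)}{p+2}$ in $\kappa$, against $\frac p{p+2}$ in their lower bound. We recall that a preprint of Pelleriti et al. (2026) gives nearly optimal rates in the remaining single-function cases. We claim no priority for $n=1$.

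**Function values.** For $n=1$, the exponent $1/\beta$ is classical (Nemirovskii and Nesterov, 1985; Guzmán and Nemirovski, 2015). For finite sums, Katyusha has a non-Euclidean version with $q=2$ and $\nu=1$ (Allen-Zhu, 2018a). Song et al. (2020) obtained the additive term $n\ln\ln n$. Liu et al. (2022) adapt to unknown smoothness, and Rodomanov et al. (2024) adapt to unknown Hölder smoothness, both in Euclidean space. Bounding the gradient through the function gap loses a power of $\kappa$, so these results do not directly give the rates below.

## 3 Bridge Small Gradients and Ball-Constrained Problems

We first construct a variance-reduced solver for minimizing $f$ over a ball. A short sequence of moderately accurate calls to it then produces a small gradient. All proofs are in Appendix B.

### 3.1 Variance Reduction on a Single Ball

Alg. 1 tries successively smaller step sizes $\eta$. Lines 4–9 use the snapshot momentum of Allen-Zhu (2018a), in a dual averaging form close to that of Song et al. (2020).

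Lines 10–12 check the result. Each component is evaluated once more per epoch, at an independently chosen inner iterate. All components receive equal weight, so these evaluations define a true affine minorant of $f$. The number $\Gamma$ is then an accuracy certificate, in the spirit of Nemirovski et al. (2010).

> **Algorithm 1:** $\texttt{Ball}(x_c,\rho,z,\Delta,\delta)$
>
> 1. Set $g_i(u)=f_i(x_c+\rho u)/\Delta$, $g=\frac1n\sum_ig_i$, $z_0=(z-x_c)/\rho$, $W=120\Delta/\delta$.
> 2. **For** $m=1,2,4,\dots$, run lines 3–13 with fresh randomness.
> 3. Set $N=nm$, $\eta=W/N$, $A_k=1+kn\eta$ for $0\le k\le m$, and $S=0$.
> 4. **For** $k=0,\dots,m-1$, compute $\nabla g(z_k)$ and run lines 5–9.
> 5. &emsp;**For** $t=1,\dots,n$, run lines 6–8.
> 6. &emsp;&emsp;Set $u_{k,t}=\arg\min_{u\in\cal B}\{\langle S+\eta\nabla g(z_k),u\rangle+\psi(u)\}$ and $w_{k,t}=(A_kz_k+n\eta u_{k,t})/A_{k+1}$.
> 7. &emsp;&emsp;Draw $i\in[n]$ uniformly and set $\xi_{k,t}=\eta[\nabla g_i(w_{k,t})-\nabla g_i(z_k)]$.
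> 8. &emsp;&emsp;Update $S\leftarrow S+\eta\nabla g(z_k)+\xi_{k,t}$.
> 9. &emsp;Set $z_{k+1}=\frac1n\sum_tw_{k,t}$ and $\bar u_k=\frac1n\sum_tu_{k,t}$.
> 10. For each pair $(k,i)$, draw $t\in[n]$ uniformly and independently, and set $(u'_{k,i},w'_{k,i})=(u_{k,t},w_{k,t})$.
> 11. Set $S'=\eta\sum_{k,i}\nabla g_i(w'_{k,i})$.
> 12. Set $\Gamma=\|S'\|_*+\eta\sum_{k,i}\big[\langle\nabla g_i(w'_{k,i}),u'_{k,i}\rangle+\langle\nabla g_i(z_{k+1}),\bar u_k-u'_{k,i}\rangle\big]$.
> 13. If $\Gamma+1\le120$, **return** $z'=x_c+\rho z_m$ and $v=\Delta S'/(\rho W)$.

**Lemma 1.** *Let Assumptions 1–3 hold and write $B=B(x_c,\rho)$. Suppose that $z\in B$, $f(z)-\min_Bf\le\Delta$ and $0<\delta\le\Delta$. Then Alg. 1 stops almost surely. Its output $z'$ lies in $B$, and $v$ is the gradient of an affine function $\ell$ such that*
$$\ell\le f\ \text{ on }\mathbb R^d,\qquad f(z')\le\min_B\ell+\delta.\tag{3}$$
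*Its expected complexity is*
$${\cal O}\Big(n+\big(n^\nu K^{1+\nu}H\big)^{1/\beta}\Big),\qquad H:=\frac{L\rho^{1+\nu}\Delta}{\delta^2}.\tag{4}$$

Alg. 1 uses neither $L$ nor $\nu$. Property (3) holds whenever it returns, so calls can be chained without accumulating failure probabilities.

### 3.2 Variance Reduction with Shrinking Balls

The following quantity connects function values on a ball with the gradient at its center.

**Definition 2.** The slope of $f$ at $x$ on the scale $r>0$ is $\operatorname{sl}(x,r):=\frac1r\big[f(x)-\min_{B(x,r)}f\big]$.

**Lemma 2.** *Under Assumptions 1 and 2, the following hold.*

*(i) $\|\nabla f(x)\|_*\le\operatorname{sl}(x,r)+Lr^\nu$.*

*(ii) Let $0<r'<r$, and let $x'\in B(x,r-r')$ satisfy $f(x')\le\min_{B(x,r-r')}f+\delta$. Then $\operatorname{sl}(x',r')\le\operatorname{sl}(x,r)+\delta/r'$.*

Part (ii) reduces the scale while nearly preserving the slope, in any norm. It can be read as a constructive form of the variational principle of Ekeland (1974). It takes the place of the growing regularizers of Allen-Zhu (2018b) and Lan et al. (2023).

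Alg. 2 has two stages. The first finds a point whose slope is at most $\tau/2$ on a scale ${\cal O}(R)$. The second shrinks the scale until part (i) applies. Doubly exponential schedules, as in Song et al. (2020), keep the number of calls small.

> **Algorithm 2:** Shrinking balls, with input $(x_0,\tau,\rho,\theta)$
>
> 1. If $G\le\tau$, **return** $x_0$.
> 2. Define $\sigma_j=\frac\tau8\,2^{(3/2)^j}$ for $j\ge0$. Set $z=x_0$, and let $j$ be the least index with $\sigma_j\ge G$.
> 3. (Stage I) **While** $j\ge1$, run lines 4–5.
> 4. &emsp;Set $(z',v)=\texttt{Ball}(x_0,\ \rho,\ z,\ 2\sigma_j\rho,\ \sigma_{j-1}\rho/2)$.
> 5. &emsp;If $\|v\|_*\le\sigma_{j-1}$, set $z\leftarrow z'$ and $j\leftarrow j-1$. Otherwise set $\rho\leftarrow2\rho$.
> 6. Set $y_0=z$. Define $b_0=0$, $b_{s+1}=(1+\theta)b_s+1$ and $r_s=2\rho\cdot2^{-b_s}$.
> 7. (Stage II) **For** $s=0,1,\dots$, run lines 8–9.
> 8. &emsp;If $\|\nabla f(y_s)\|_*\le\tau$, **return** $y_s$.
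> 9. &emsp;Let $y_{s+1}$ be the point returned by $\texttt{Ball}\big(y_s,\ r_s-r_{s+1},\ y_s,\ \tau r_s,\ \frac{\tau r_{s+1}}{4(s+1)(s+2)}\big)$.

**Theorem 1.** *Let Assumptions 1–4 hold. Alg. 2 with $\rho=8R$ and $\theta=\nu/4$ stops almost surely, and its output always satisfies $\|\nabla f(x)\|_*^2\le\epsilon$. Its expected complexity is*
$${\cal O}\bigg(n\ln\ln(n+2)+\Big(\frac{n^\nu K^{1+\nu}LR^\nu}{\sqrt\epsilon}\Big)^{\frac q{q\nu+\nu+1}}\bigg).$$

The second term is ${\cal N}$. Its order in the main cases is as follows.

| Norm | $\nu=1$ | $0<\nu\le1$ |
|---|---|---|
| $\ell_1$ | $\sqrt{n\kappa\ln d}$ | $\big(n^\nu\kappa(\ln d)^{(1+\nu)/2}\big)^{2/(1+3\nu)}$ |
| $\ell_p$ or Schatten-$p$, $1<p\le2$ | $\sqrt{n\kappa}$ | $(n^\nu\kappa)^{2/(1+3\nu)}$ |
| $\ell_p$ or Schatten-$p$, $2<p<\infty$ | $(n\kappa)^{p/(p+2)}$ | $(n^\nu\kappa)^{p/(p\nu+\nu+1)}$ |

In the setting of (2), the dependence on $\epsilon$ falls from $\epsilon^{-1/2}\ln\frac1\epsilon$ to $\epsilon^{-1/4}$. This also removes the logarithmic factor from the leading term of the accelerated bounds in Section 2.2.

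The main gain is for $p>2$ or $\nu<1$, where we know of no earlier finite-sum gradient bound with these exponents. Even an optimal single-function method, run with full gradients, would cost $n\kappa^{1/\beta}$. The leading term of Theorem 1 is smaller by the factor $n^{(1+\nu)/(q\nu+\nu+1)}$.

### 3.3 Optimality

The next result shows that these exponents cannot be improved.

**Theorem 2.** *Fix $1<p<\infty$ and $\nu\in(0,1]$. Let $\|\cdot\|$ be the $\ell_p$ or Schatten-$p$ norm, and let $q=\max\{2,p\}$. For all $n,L,R,\epsilon$ with $\kappa\ge2^{11}$, the following holds in every sufficiently large dimension. Suppose a randomized algorithm guarantees $\mathbb E\|\nabla f(x)\|_*^2\le\epsilon$ on all problems satisfying Assumptions 1, 2, 4(a) and 4(b). Then on one such problem its expected complexity is at least*
$$c_{p,\nu}\big(n+(n^\nu\kappa)^{1/\beta}\big),$$
*where $c_{p,\nu}>0$ depends only on $p$ and $\nu$. This remains true if the oracle also returns $f_i(x)$.*

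Theorems 1 and 2 agree up to a constant whenever $(n^\nu\kappa)^{1/\beta}\ge n\ln\ln(n+2)$. Otherwise they differ by a factor ${\cal O}(\ln\ln(n+2))$, a gap that we do not close. Apart from the additive term, an average of $n$ functions with constant $L$ is therefore as hard as a single function with constant $n^\nu L$.

## 4 Tune-Free Step Sizes in General Norms

Li and Giannakis use Barzilai–Borwein steps to reduce tuning. Their Corollary 1 has worst-case complexity ${\cal O}((n+\kappa^2)\ln\kappa)$, and its regularizer still depends on $R$.

Alg. 2 needs only a safe initial radius to become tune-free. Suppose $G>\tau$, and let $h$ be a unit vector with $\langle\nabla f(x_0),h\rangle=G$. Starting from any $\rho_0>0$, halve $\rho$ until
$$\langle\nabla f(x_0-\rho h),h\rangle\ge G/2.\tag{5}$$

**Theorem 3.** *Let Assumption 3 hold, and run Alg. 2 with this $\rho$ and with $\theta=0$. For every triple $(L,\nu,R)$ for which Assumptions 1, 2 and 4 hold, the method stops almost surely and returns $x$ with $\|\nabla f(x)\|_*^2\le\epsilon$. Its expected complexity, including the search for $\rho$, is*
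$${\cal O}\Big(n\ln(n+2)+n\big|\ln(\rho_0/R)\big|+{\cal N}\Big).$$

The method is given only the norm, $\psi$, $x_0$, $\epsilon$ and the arbitrary length $\rho_0$. The cost of not knowing $L$, $\nu$ and $R$ is confined to the additive terms.

## 5 Implementation

For $\psi=\|\cdot\|^q/q$, the minimization in line 6 of Alg. 1 is explicit. The minimizer of $\langle y,u\rangle+\psi(u)$ over ${\cal B}$ is $-\min\{1,\|y\|_*^{q'-1}\}h_y$, where $h_y$ is a unit vector with $\langle y,h_y\rangle=\|y\|_*$. In $\ell_p$ this takes ${\cal O}(d)$ operations. The draws in line 10 do not affect the iterates, so the sums in lines 11 and 12 can be accumulated one epoch at a time.

As an example, consider logistic regression with features $\|a_i\|_\infty\le1$. In the $\ell_1$ norm $L\le1/4$, whereas the Euclidean constant can be $d/4$. Theorem 1 makes every partial derivative at most $\tau$ in magnitude with complexity
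$${\cal O}\Big(n\ln\ln(n+2)+\sqrt{n\|x_0-x^*\|_1\ln d/\tau}\Big).$$
For separable data there is no minimizer, but Assumption 4(b) holds with $x_0=0$ and $R=(\ln2)/\tau$.

The numerical constants were chosen to keep the proofs short. No experiments are reported.

## 6 Conclusions

Shrinking balls reduce gradient minimization to function minimization in any norm. Combined with a variance-reduced solver that certifies its own output, they give the optimal leading complexity for convex finite sums in all $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, at every Hölder exponent. The leading term is unchanged when the problem constants are unknown.

## References

- Z. Allen-Zhu (2018a). Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*.
- Z. Allen-Zhu (2018b). How to make the gradients small stochastically. *NeurIPS*.
- K. Ball, E. Carlen, E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
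- J. Diakonikolas, C. Guzmán (2020). Lower bounds for parallel and randomized convex optimization. *JMLR*.
- J. Diakonikolas, C. Guzmán (2024). Complementary composite minimization, small gradients in general norms, and applications. *Math. Program.*
- A. Dvoretzky (1961). Some results on convex bodies and Banach spaces. *Proc. Int. Symp. Linear Spaces*.
- I. Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.*
- C. Guzmán, A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, E. Ryu (2023). Mirror duality in convex optimization. Preprint.
- G. Lan, Y. Ouyang, Z. Zhang (2023). Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
- B. Li, G. B. Giannakis (2019). Adaptive step sizes in variance reduction via regularization. arXiv:1910.06532.
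- Z. Liu, T. D. Nguyen, A. Ene, H. L. Nguyen (2022). Adaptive accelerated (extra-)gradient methods with variance reduction. arXiv:2201.12302.
- A. Nemirovski, S. Onn, U. Rothblum (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*
- A. Nemirovskii, Y. Nesterov (1985). Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*
- Y. Nesterov (2012). How to make the gradients small. *Optima* 88.
- N. Pelleriti et al. (2026). Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization. Preprint, cited from memory and not used in any proof.
- A. Rodomanov, X. Jiang, S. Stich (2024). Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction. *NeurIPS*.
- C. Song, Y. Jiang, Y. Ma (2020). Variance reduction via accelerated dual averaging for finite-sum optimization. arXiv:2006.10281.
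- B. Woodworth, N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- K. Zhou, L. Tian, A. M.-C. So, J. Cheng (2022). Practical schemes for finding near-stationary points of convex finite-sums. *AISTATS*; arXiv:2105.12062.

## A Facts of Hölder Smooth and Uniformly Convex Functions

The inequalities below are standard. Their short proofs are included.

**Hölder gradients.** Let $g$ be convex with an $(L,\nu)$-Hölder gradient. Let $h$ be a unit vector with $\langle\nabla g(x),h\rangle=\|\nabla g(x)\|_*$. Integrating along the segment gives
$$g(x-rh)\le g(x)-r\|\nabla g(x)\|_*+Lr^{1+\nu},\qquad r\ge0.\tag{6}$$
Applying (6) to the nonnegative function $D_g(\cdot,y)$ yields
$$D_g(x,y)\ge r\|\nabla g(x)-\nabla g(y)\|_*-Lr^{1+\nu},\qquad r\ge0.\tag{7}$$

**The dual potential.** Let $\Psi(S)=\max_{u\in\cal B}\{-\langle S,u\rangle-\psi(u)\}$, with maximizer $u(S)$. Since $0\le\psi\le1$ on ${\cal B}$,
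$$\Psi(0)\le0,\qquad\|S\|_*\le\Psi(S)+1.\tag{8}$$
First-order optimality gives $-\langle S,u\rangle-\psi(u)\le\Psi(S)-D_\psi(u,u(S))$ on ${\cal B}$. Young's inequality gives $r\|\xi\|_*-\frac1q(r/K)^q\le\|K\xi\|_*^{q'}$ for $r\ge0$. With Assumption 3, these imply
$$\Psi(S+\xi)\le\Psi(S)-\langle\xi,u(S)\rangle+\|K\xi\|_*^{q'}.\tag{9}$$

**Martingales.** Apply (9) along the partial sums of a finite martingale difference sequence $(\zeta_j)$. The linear terms have mean zero, so (8) gives
$$\mathbb E\Big\|\sum_j\zeta_j\Big\|_*\le1+\sum_j\mathbb E\|K\zeta_j\|_*^{q'}.\tag{10}$$

## B Missing Proofs

### B.1 Proof of Lemma 1

The $g_i$ are convex, with Hölder constant $\tilde L=L\rho^{1+\nu}/\Delta$, and $g(z_0)-\min_{\cal B}g\le1$. Fix one trial, that is, one value of $m$. All its iterates lie in ${\cal B}$, and $A_m=1+W$. A trial has finitely many outcomes, so all expectations below are finite.

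Suppose $A_{k+1}w=A_kz_k+n\eta u$. For any differentiable $\varphi$, expanding $D_\varphi$ gives the identity
$$A_{k+1}\varphi(w)=A_k\varphi(z_k)-A_kD_\varphi(z_k,w)+n\eta\big[\varphi(w)+\langle\nabla\varphi(w),u-w\rangle\big].\tag{11}$$

**Step 1: the certificate is valid.** Let $\ell_{k,i}$ be the linearization of $g_i$ at $w'_{k,i}$, and put $\tilde\ell=\frac1N\sum_{k,i}\ell_{k,i}$. Then $\tilde\ell\le g$ on $\mathbb R^d$ and $\nabla\tilde\ell=S'/W$. We have
$$\begin{aligned}A_{k+1}g_i(z_{k+1})&\overset{(a)}\le A_{k+1}g_i(w'_{k,i})+n\eta\langle\nabla g_i(z_{k+1}),\bar u_k-u'_{k,i}\rangle\\&\overset{(b)}\le A_kg_i(z_k)+n\eta\,\ell_{k,i}(u'_{k,i})+n\eta\langle\nabla g_i(z_{k+1}),\bar u_k-u'_{k,i}\rangle,\end{aligned}$$
where (a) uses convexity and $A_{k+1}(z_{k+1}-w'_{k,i})=n\eta(\bar u_k-u'_{k,i})$, and (b) uses (11). Averaging over $i$ and summing over $k$ gives
$$(1+W)g(z_m)-g(z_0)\le W\tilde\ell(0)-\|S'\|_*+\Gamma=W\min_{\cal B}\tilde\ell+\Gamma.$$
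Since $z_m\in\cal B$, we have $g(z_0)\le g(z_m)+1$. Hence
$$0\le W\big[g(z_m)-\min_{\cal B}\tilde\ell\big]\le\Gamma+1.\tag{12}$$
If the trial is accepted, the bracket is at most $120/W=\delta/\Delta$. Thus (3) holds with $\ell(x)=\Delta\tilde\ell((x-x_c)/\rho)$, whose gradient is $v$.

The next three steps show that a trial is accepted with probability at least $3/4$ when
$$N^\beta\ge n^\nu\tilde L(3KW)^{1+\nu}.\tag{13}$$

**Step 2: a regret bound.** In line 6, $u_{k,t}=u(S+\eta\nabla g(z_k))$. This point is feasible in the definition of $\Psi(S)$, so
$$\Psi(S+\eta\nabla g(z_k))\le\Psi(S)-\langle\eta\nabla g(z_k),u_{k,t}\rangle.$$
Next apply (9) to the addition of $\xi_{k,t}$. Sum over all steps and use (8). With $S$ now denoting its final value,
$${\cal R}:=\|S\|_*+\sum_{k,t}\langle\eta\nabla g(z_k)+\xi_{k,t},u_{k,t}\rangle\le1+\sum_{k,t}\|K\xi_{k,t}\|_*^{q'}.$$
Define $P=\mathbb E\sum_{k,t}\|K\xi_{k,t}\|_*^{q'}$, so that $\mathbb E{\cal R}\le1+P$. Given the draws before step $(k,t)$, the points $u_{k,t}$ and $w_{k,t}$ are fixed, and
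$$\mathbb E\big[\eta\nabla g(z_k)+\xi_{k,t}\mid\text{past}\big]=\eta\nabla g(w_{k,t}).\tag{14}$$

**Step 3: $P\le3$.** Let $u^\circ$ minimize $g$ on ${\cal B}$. Apply (11) to $g$ at $w_{k,t}$. By convexity, its bracket is at most $g(u^\circ)+\langle\nabla g(w_{k,t}),u_{k,t}-u^\circ\rangle$. Average over $t$, use Jensen's inequality and $A_k\ge1$, and sum over $k$. This gives
$$\frac1n\sum_{k,t}D_g(z_k,w_{k,t})\le\big[g(z_0)+Wg(u^\circ)-(1+W)g(z_m)\big]+\eta\sum_{k,t}\langle\nabla g(w_{k,t}),u_{k,t}-u^\circ\rangle.$$
The bracket here is at most $1$. By (14) and $-\langle S,u^\circ\rangle\le\|S\|_*$, the last term has mean at most $\mathbb E{\cal R}$. Therefore
$$\frac1n\,\mathbb E\sum_{k,t}D_g(z_k,w_{k,t})\le2+P.\tag{15}$$

For a lower bound on the same sum, let $i$ be the index drawn at step $(k,t)$. Put $X=\|K\xi_{k,t}\|_*^{q'}$ and $\alpha=(1+\nu)/q\le1$. Then
$$\begin{aligned}\frac1nD_{g_i}(z_k,w_{k,t})&\overset{(c)}\ge3X-n^\nu\tilde L(3K\eta)^{1+\nu}X^\alpha\\&\overset{(d)}=3X-\frac{n^\nu\tilde L(3KW)^{1+\nu}}{N^\beta}\cdot\frac{(NX)^\alpha}N\\&\overset{(e)}\ge2X-\frac1N,\end{aligned}$$
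where (c) is (7) with $r=3n\eta KX^{1/q}$; (d) uses $\eta=W/N$ and $\beta=\nu+\alpha$; and (e) uses (13) and $(NX)^\alpha\le1+NX$.

Take expectations and sum over the $N$ steps. The left side of (15) is then at least $2P-1$, and so $P\le3$.

**Step 4: the certificate is small.** Let $\xi'_{k,i}=\eta[\nabla g_i(w'_{k,i})-\nabla g_i(z_k)]$. Then
$$S'-S=\sum_{k,i}\xi'_{k,i}-\sum_{k,t}\xi_{k,t}.$$
Reveal the draws of line 7 in order, followed by those of line 10. In each of the two families, the conditional means add up to
$$\eta\sum_{k,t}[\nabla g(w_{k,t})-\nabla g(z_k)].$$
Subtracting from every term its conditional mean therefore leaves $S'-S$ unchanged, and writes it as a sum of martingale differences. The two families also have the same total moment:
$$\mathbb E\sum_{k,i}\|K\xi'_{k,i}\|_*^{q'}=\frac1n\,\mathbb E\sum_{k,t,i}\big\|K\eta[\nabla g_i(w_{k,t})-\nabla g_i(z_k)]\big\|_*^{q'}=P.$$
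Centering increases a $q'$-th moment by a factor of at most $2^{q'}\le4$. Hence (10) gives $\mathbb E\|S'-S\|_*\le1+8P$.

Now condition on the draws of line 7. The terms of $\Gamma$ containing $\bar u_k-u'_{k,i}$ have mean zero. The other inner-product terms have total mean $\eta\sum_{k,t}\langle\nabla g(w_{k,t}),u_{k,t}\rangle$. Using (14),
$$\mathbb E\Gamma\le\mathbb E{\cal R}+\mathbb E\|S'-S\|_*\le2+9P\le29.$$
By (12), $\Gamma+1\ge0$. Markov's inequality gives $\Pr(\Gamma+1>120)\le1/4$.

**Step 5: complexity.** A trial uses at most $6nm$ IFO calls. Let $m^*\ge1$ be the least power of two for which (13) holds. The trial with $m=2^jm^*$ is reached with probability at most $4^{-j}$. The expected complexity is thus at most
$$6nm^*\Big(1+\sum_{j\ge0}2^{-j}\Big)=18nm^*.$$
Since $\Delta\ge\delta$ and $1+\nu\le2$, the right side of (13) is at most $360^2n^\nu K^{1+\nu}H$. As $1/\beta\le1/\nu$, this proves (4). ∎

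### B.2 Proof of Lemma 2

Part (i) follows from (6), applied to $f$.

For (ii), let $y$ minimize $f$ on $B(x,r)$. The point $y+\frac{r'}r(x-y)$ lies in $B(x,r-r')$. By convexity, its value is at most $f(y)+r'\operatorname{sl}(x,r)$. Hence
$$f(x')\le f(y)+r'\operatorname{sl}(x,r)+\delta.$$
Since $B(x',r')\subseteq B(x,r)$, we also have $\min_{B(x',r')}f\ge f(y)$. Subtract and divide by $r'$. ∎

### B.3 Proof of Theorem 1

We may assume $G>\tau$. Steps 1–4 hold for any initial $\rho\le8R$ and any $\theta\in[0,\nu/4]$. They are used again for Theorem 3.

**Step 1: the initial gradient.** Either form of Assumption 4 gives $f(x_0)-\inf f\le GR$. If a number $\rho$ satisfies (5), convexity gives $f(x_0)-f(x_0-\rho h)\ge\rho G/2$, and hence $\rho\le2R$. By Assumption 1, (5) holds whenever $L\rho^\nu\le G/2$. Thus $(G/(2L))^{1/\nu}\le2R$, which implies
$$\tau<G\le4\kappa\tau.$$
In particular, the initial index in line 2 is $J={\cal O}(\ln\ln(\kappa+3))$.

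**Step 2: Stage I.** We show that the following is invariant:
$$z\in B(x_0,\rho),\qquad f(u)\ge f(z)-\sigma_j\big(\rho+\|u-x_0\|\big)\quad\forall u\in\mathbb R^d.\tag{16}$$
It holds initially by convexity, because $\sigma_J\ge G$. It is preserved when $\rho$ doubles. It also implies $f(z)-\min_{B(x_0,\rho)}f\le2\sigma_j\rho$, so Lemma 1 applies in line 4, with $\delta=\sigma_{j-1}\rho/2$. If $\|v\|_*\le\sigma_{j-1}$, then (3) gives
$$f(u)\ge\ell(x_0)-\sigma_{j-1}\|u-x_0\|\ge f(z')-\delta-\sigma_{j-1}\|u-x_0\|.$$
This proves (16) for $z'$ and $j-1$.

Next, the test in line 5 succeeds whenever $\rho\ge8R$.

- Under Assumption 4(a), $B(x^*,\rho/2)\subseteq B(x_0,\rho)$. By (3),
$$f(z')-\delta\le\ell(x^*)-\tfrac\rho2\|v\|_*\le f(z')-\tfrac\rho2\|v\|_*.$$
Hence $\|v\|_*\le2\delta/\rho=\sigma_{j-1}$.
- Under Assumption 4(b), (3) gives $f(z')-\delta\le f(x_0)-\rho\|v\|_*$. Hence $\|v\|_*\le\tau/8+\sigma_{j-1}/2\le\sigma_{j-1}$, because $\sigma_{j-1}\ge\sigma_0=\tau/4$.

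Consequently $\rho\le16R$ throughout. Stage I makes at most $J+\lceil\log_2(8R/\rho_{\rm init})\rceil$ calls, where $\rho_{\rm init}$ is the input radius.

**Step 3: Stage II.** At the end of Stage I, $r_0=2\rho\le32R$ and $B(y_0,r_0)\subseteq B(x_0,3\rho)$. So (16) with $j=0$ gives $\operatorname{sl}(y_0,r_0)\le\tau/2$. By induction,
$$\operatorname{sl}(y_s,r_s)\le\frac{3\tau}4-\frac\tau{4(s+1)}.$$
Indeed, this bound makes $\tau r_s$ a valid value of $\Delta$ in line 9. Lemmas 1 and 2(ii) then show that the slope increases by at most $\frac\tau{4(s+1)(s+2)}$.

By Lemma 2(i), the algorithm returns once $Lr_s^\nu\le\tau/4$. Since $Lr_s^\nu\le32\kappa\tau\,2^{-\nu b_s}$, it returns no later than the first $s$ with
$$\nu b_s\ge\log_2(128\kappa).\tag{17}$$
The test in line 8 ensures that the output has the required gradient norm.

**Step 4: summing the costs.** Note that $(3/2)^{j-1}\ge j/2$. For a call in Stage I, the quantity $H$ of (4) is therefore
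$$H=\frac{8L\rho^\nu\sigma_j}{\sigma_{j-1}^2}=64\kappa\Big(\frac\rho R\Big)^\nu2^{-\frac12(3/2)^{j-1}}\le64\kappa\Big(\frac\rho R\Big)^\nu2^{-j/4}.$$
Each pair $(\rho,j)$ occurs at most once, and the radii belong to a doubling sequence bounded by $16R$.

In Stage II, $r_s/r_{s+1}=2^{\theta b_s+1}$ and $b_s\ge s$. Thus
$$H\le16(s+2)^4\,\frac{Lr_s^\nu}\tau\Big(\frac{r_s}{r_{s+1}}\Big)^2\le2^{11}\kappa(s+2)^4\,2^{-(\nu-2\theta)b_s}\le2^{11}\kappa(s+2)^4\,2^{-\nu s/2}.$$

Since $1/2\le1/\beta\le1/\nu$, the sum of $H^{1/\beta}$ over all calls is ${\cal O}(\kappa^{1/\beta})$ on every sample path. Apply (4) to each call, conditionally on its past. If $C$ is a deterministic bound on the number of calls, the expected complexity, including the gradient tests, is
$${\cal O}\big(n(C+1)+{\cal N}\big).\tag{18}$$

**Step 5: the stated parameters.** With $\rho=8R$, the radius never doubles. With $\theta=\nu/4$, we have $b_s\ge(1+\nu/4)^{s-1}$ for $s\ge1$. By (17) and the bound on $J$, we may take $C={\cal O}(\ln\ln(\kappa+3))$.

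If $\kappa\le n^4$, this is ${\cal O}(\ln\ln(n+2))$. If $\kappa>n^4$, then
$$n\ln(\kappa+3)={\cal O}(n\kappa^{1/4})={\cal O}(\kappa^{1/2})={\cal O}({\cal N}).\tag{19}$$
In both cases (18) gives the claimed bound. ∎

### B.4 Proof of Theorem 2

The construction uses the smoothed maxima of Guzmán and Nemirovski (2015) and random directions as in Diakonikolas and Guzmán (2020). The components act on separate subspaces, as in Woodworth and Srebro (2016). An additional norm term handles queries and outputs far from the origin.

We first work in $\ell_q$, with $x_0=0$ and $\kappa\ge8$. Call $Q$ *insufficient* if there is a finitely supported distribution of problems with the following two properties.

- Each problem satisfies Assumptions 1, 2 and 4(a), and $f(0)-\min f\le64\tau R$.
- Every deterministic algorithm making at most $Q$ queries outputs a point with $\|\nabla f\|_{q'}\ge4\tau$ with probability at least $1/4$.

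If $Q$ is insufficient, any randomized algorithm guaranteeing $\mathbb E\|\nabla f\|_{q'}^2\le\tau^2$ needs more than $Q/16$ expected queries on one of these problems. Otherwise, stop it when it attempts to exceed $Q$ queries. By two applications of Markov's inequality, the stopped algorithm has $\|\nabla f\|_{q'}\ge4\tau$ with probability at most $1/16+1/16$. Fixing its random bits gives a contradiction.

**Step 1: $n/2$ is insufficient.** Draw $I\in[n]$ and $\zeta\in\{\pm1\}$ uniformly and independently. With $x_1$ denoting the first coordinate, let
$$f_i(x)=\frac{L|x_1|^{1+\nu}}{2(1+\nu)}+4n\tau\zeta x_1\mathbf 1\{i=I\}.$$
The Hölder constant is at most $L$. A minimizer has norm $(8\tau/L)^{1/\nu}\le R$, and the initial gap is at most $4\tau R$.

Run the algorithm on the functions without the linear term. With probability at least $1/2$, it never queries $I$, and then it has the same output $\hat x$ on the true problem. Independently, $\zeta\hat x_1\ge0$ with probability at least $1/2$. When both events occur, $\|\nabla f(\hat x)\|_{q'}\ge4\tau$.

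**Step 2: the main construction.** Put
$$M_0=\Big(\frac{n^\nu\kappa}{512q}\Big)^{1/\beta},\qquad T=\lfloor M_0/n\rfloor.$$
If $T=0$, then $M_0<n$ and Step 1 already suffices. So assume $T\ge1$, and set
$$M=nT\ge M_0/2,\qquad r=T^{1/q},\qquad t=\frac1{8T},\qquad\gamma=\frac1{32Tr}.$$
We show that $M/2$ is insufficient.

Write $x=(x^{(1)},\dots,x^{(n)})$, where each $x^{(i)}\in\mathbb R^{TD}$ consists of $T$ blocks of length $D$. Let $v_{i,j}\in\mathbb R^{TD}$ be supported on block $j$, with independent uniform entries $\pm D^{-1/q'}$. Then $\|v_{i,j}\|_{q'}=1$. For fixed $y$, Hölder's inequality gives
$$\mathbb E\langle v_{i,j},y\rangle^2\le D^{-2/q'}D^{1-2/q}\|y\|_q^2=\|y\|_q^2/D.$$
By Chebyshev's inequality,
$$\Pr\big(|\langle v_{i,j},y\rangle|>\gamma\|y\|_q\big)\le\frac1{D\gamma^2}.\tag{20}$$

For $1\le m\le T$, define
$$a_{i,j}(y)=1-\frac{j-1}{2T}-\langle v_{i,j},y\rangle,\qquad\phi_{i,m}(y)=\max\Big\{0,\ \|y\|_q-r,\ \max_{j\le m}a_{i,j}(y)\Big\}.$$
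Each $\phi_{i,m}$ is convex and $1$-Lipschitz in $\ell_q$. For any such function $\phi$, let
$$\hat\phi(y)=\min_w\Big\{\phi(w)+\frac{\|y-w\|_q^2}{2t}\Big\},$$
and let $y^+$ be the unique minimizer. The function $\hat\phi$ is convex, and $\nabla\hat\phi(y)$ is the gradient of $\|\cdot\|_q^2/(2t)$ at $y-y^+$. This vector belongs to $\partial\phi(y^+)$. Together with the Lipschitz property, this gives
$$\|\nabla\hat\phi(y)\|_{q'}\le1,\qquad\|y^+-y\|_q\le t,\qquad\phi-t/2\le\hat\phi\le\phi.$$
The conjugate of $\hat\phi$ is $\phi^*+\frac t2\|\cdot\|_{q'}^2$, which is $\frac t{q-1}$-strongly convex in $\ell_{q'}$. So $\nabla\hat\phi$ is $\frac{q-1}t$-Lipschitz, and
$$\|\nabla\hat\phi(y)-\nabla\hat\phi(w)\|_{q'}\le\min\{2,\ 8qT\|y-w\|_q\}\le8qT^\nu\|y-w\|_q^\nu.$$

The components are
$$f_i(x)=\Lambda\lambda\,\hat\phi_{i,T}(x^{(i)}/\lambda),\qquad\lambda=RM^{-1/q},\qquad\Lambda=64\tau M^{1/q}.$$
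Their Hölder constant is at most
$$8q\Lambda(T/\lambda)^\nu=512q\,\tau M^\beta(nR)^{-\nu}\le L.$$
Let $y_i^\circ$ have entries $\pm D^{-1/q}$, with the signs of $v_{i,j}$ on block $j$. Then $\|y_i^\circ\|_q=r$ and $\langle v_{i,j},y_i^\circ\rangle=1$ for all $j$. Hence the nonnegative function $\hat\phi_{i,T}$ vanishes at $y_i^\circ$. The point $\lambda(y_1^\circ,\dots,y_n^\circ)$ therefore minimizes $f$, and its norm is $R$. Finally, $f(0)\le\Lambda\lambda=64\tau R$.

**Step 3: a query reveals at most one direction.** Fix a deterministic algorithm making at most $M/2$ queries. Run it against a modified oracle, which answers the $m$-th query to component $i$ using $\phi_{i,\min\{m,T\}}$ in place of $\phi_{i,T}$. Just before that query, the vectors $v_{i,j}$ with $j\ge m$ have not been used. Conditionally on the history, they retain their original distribution.

Let ${\cal E}$ be the event that $|\langle v_{i,j},y\rangle|\le\gamma\|y\|_q$ in both of the following cases:

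- $y=x^{(i)}/\lambda$, where $x$ is the $m$-th query to component $i$ and $m\le j\le T$;
- $y=\hat x^{(i)}/\lambda$ and $j=T$, where $\hat x$ is the output and component $i$ was queried fewer than $T$ times.

By (20), ${\cal E}$ fails with probability at most $(MT+n)/(D\gamma^2)$. Choose $D$ so that this is at most $1/2$.

On ${\cal E}$, the modified answers equal the true ones. To see this, consider the $m$-th query to component $i$, with $m<T$. Let $y^+$ be the minimizer associated with $\phi_{i,m}$, and let $j>m$. If $\|y\|_q\le4r$, then
$$a_{i,j}(y^+)-a_{i,m}(y^+)\le-\frac1{2T}+2\gamma\|y\|_q+2t\le0.$$
If $\|y\|_q>4r$, then, because $r\ge1$,
$$a_{i,j}(y^+)\le1+\gamma\|y\|_q+t\le\|y\|_q-t-r\le\|y^+\|_q-r.$$
In both cases $\phi_{i,T}(y^+)=\phi_{i,m}(y^+)$. Since $\phi_{i,T}\ge\phi_{i,m}$ everywhere, $y^+$ is also the minimizer associated with $\phi_{i,T}$. The smoothed values and gradients at $y$ therefore agree. By induction over the queries, the true and modified runs coincide on ${\cal E}$.

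**Step 4: the output has a large gradient.** At least $n/2$ components receive fewer than $T$ queries. Fix one, put $y=\hat x^{(i)}/\lambda$, and assume ${\cal E}$. Convexity and $\hat\phi_{i,T}(y_i^\circ)=0$ give
$$\|\nabla\hat\phi_{i,T}(y)\|_{q'}\ge\frac{\hat\phi_{i,T}(y)}{\|y\|_q+r}.$$
If $\|y\|_q\le2r$, the numerator is at least $a_{i,T}(y)-t/2\ge3/8$. Otherwise it is at least $\|y\|_q-r-1/16$. In both cases the ratio is at least $1/(8r)$.

The component gradients have disjoint supports, so
$$\|\nabla f(\hat x)\|_{q'}\ge\frac1n\Big(\frac n2\Big)^{1/q'}\frac\Lambda{8r}\ge\frac\Lambda{16M^{1/q}}=4\tau.$$
Thus $M/2$ is insufficient. With Step 1, this gives the lower bound $\Omega(n+M_0)$ in $\ell_q^{d'}$ for some finite $d'$.

**Step 5: transfer to the stated norms.** In sufficiently large dimension there is a linear map $\Pi$ onto $\mathbb R^{d'}$ with
$$\tfrac12\|y\|_{q'}\le\|\Pi^\top y\|_*\le\|y\|_{q'},\qquad\forall y\in\mathbb R^{d'}.\tag{21}$$
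For $p\ge2$, let $\Pi$ extract $d'$ coordinates, or $d'$ diagonal entries in the Schatten case. For $p<2$ we have $q=q'=2$, and (21) follows from Dvoretzky's theorem applied to the dual norm. That theorem states that every normed space of sufficiently large dimension contains a $d'$-dimensional subspace that is $2$-isomorphic to Euclidean space.

By duality, (21) implies that $\|\Pi x\|_q\le\|x\|$, and that every $y$ has a preimage of norm at most $2\|y\|_q$.

Build the problems above with $(R/128,2\tau)$ in place of $(R,\tau)$. Their value of $\kappa$ is at least $\kappa/256\ge8$. The functions $f_i\circ\Pi$ satisfy Assumptions 1, 2, 4(a) and 4(b) with the original parameters. A query to $f_i\circ\Pi$ is simulated by one query to $f_i$. By (21), the guarantee $\mathbb E\|\nabla(f\circ\Pi)(\hat x)\|_*^2\le\tau^2$ implies $\mathbb E\|\nabla f(\Pi\hat x)\|_{q'}^2\le(2\tau)^2$. The lower bound in $\ell_q$ therefore applies, with a constant depending only on $p$ and $\nu$. ∎

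### B.5 Proof of Theorem 3

We may again assume $G>\tau$. By Step 1 of Section B.3, the halving ends at a radius satisfying
$$\min\Big\{\rho_0,\ \frac R2(2\kappa)^{-1/\nu}\Big\}\le\rho\le2R.$$
Hence the number of halvings, and the number of later doublings, are both ${\cal O}(\ln(\kappa+3)+|\ln(\rho_0/R)|)$. Each test of (5) costs $n$ IFO calls.

With $\theta=0$ we have $b_s=s$, so by (17) Stage II makes ${\cal O}(\ln(\kappa+3))$ calls. Steps 1–4 of Section B.3 apply, and (18) bounds the expected complexity by
$${\cal O}\big(n\ln(\kappa+3)+n|\ln(\rho_0/R)|+{\cal N}\big).$$
If $\kappa\le n^4$, the first term is ${\cal O}(n\ln(n+2))$. Otherwise it is ${\cal O}({\cal N})$ by (19). ∎
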